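\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\DGK}{\mathcal{D}^{\mathrm{GK}}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Exponential blow-up of the Green--Kubo formula\\ for the Metropolized Euler scheme with singular potentials}
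\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth periodic potentials, the Green--Kubo series computed with the Smart MC algorithm (MALA) gives the self-diffusion up to an error of order one in the time step~$h$. We prove that this is false for particles in a periodic box of dimension $d\geq2$ whose pair potentials have repulsive power-law singularities, as the Lennard-Jones potential does. For a fixed number of particles, the series converges for all small~$h$, but its error is $\exp[(\rho^2+o(1))/4h]$. The constant $\rho$ is an explicit covering radius, which depends neither on the pair potentials nor on the temperature. We also determine when truncating the series at a time~$\tau$ restores first order accuracy. For Lennard-Jones particles it does so for $C\log(1/h)\leq\tau\leq\exp(c\,h^{-6/7})$, and both ends of this window are optimal up to the values of $c$ and~$C$.
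\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Pour un nombre fix\'e de particules dans une bo\^ite p\'eriodique de dimension $d\geq 2$, dont les potentiels de paire ont des singularit\'es r\'epulsives en loi de puissance, l'erreur de la s\'erie de Green--Kubo calcul\'ee par l'algorithme Smart MC vaut $\exp[(\rho^2+o(1))/4h]$ quand le pas de temps $h$ tend vers z\'ero, o\`u $\rho$ est un rayon de recouvrement explicite. Nous d\'eterminons aussi, aux constantes pr\`es, les temps de troncature qui r\'etablissent l'ordre un.
\end{abstract}

\bigskip

A main reason for adding a Metropolis step to a discretization of Brownian dynamics is that molecular forces are singular. When two particles come close, the Euler scheme produces a huge displacement and the simulation breaks down. The Smart MC algorithm~\cite{RDF78}, known as MALA in statistics~\cite{RT96}, rejects such moves and samples the Gibbs measure exactly. Its accuracy for transport coefficients was analyzed by Fathi, Homman and Stoltz~\cite{FHS15}, who proved that the Green--Kubo and Einstein formulas both have a bias of order one in the time step~$h$. Fathi and Stoltz~\cite{FS17} then reached order two with other proposals and Barker's rule. These theorems, like the related ones of~\cite{LMS16,BDMM18}, require a smooth potential. Yet the realistic test case of~\cite{FHS15} is a Lennard-Jones solvent around a fixed ion, and the simulations show a first order error for it as well. It is thus natural to expect that smoothness is only a technical assumption.

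We show that it is not, and that this test case is itself a counterexample. For repulsive power-law singularities in dimension $d\geq2$, the Green--Kubo approximation analyzed in~\cite{FHS15} is finite, but tends to $-\infty$ as $h\to0$. It follows an Arrhenius law in which $h$ plays the role of the temperature, and we compute the activation energy exactly (Theorem~\ref{thm:series}). What the simulations compute is a truncated series. We find, up to constants, the range of truncation times for which this quantity is first order accurate (Theorem~\ref{thm:window}). The number of particles is fixed throughout.

At a fixed time step, it is known that long runs of rejections can destroy the geometric ergodicity of MALA~\cite{RT96} and make the asymptotic variance of a Metropolis chain infinite~\cite{Roberts99}. Our lower bounds start from the same mechanism. Here however the variance is finite, because the chain can jump from a near-collision to its mirror image in another periodic cell, and the cost of these jumps sets the rate of the blow-up. On the positive side, the closest result is that of Bou-Rabee and Hairer~\cite{BH13}. They prove that MALA mixes up to an error $\exp(-c\,h^{-1/4})$ for a class of confining $C^4$ potentials with Hessian bounded from below, which excludes collision singularities. For singular potentials, weak error expansions were obtained by Journel~\cite{Journel23} for a kinetic scheme with an energy cut-off and no Metropolis step.

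\medskip

Section~\ref{sec:model} introduces the particle systems and the estimators. The results are stated in Section~\ref{sec:results} and applied to Lennard-Jones systems in Section~\ref{sec:LJ}. Section~\ref{sec:tracks} discusses modifications of the scheme, and Section~\ref{sec:proofs} contains the proofs.

\section{Description of the model}
\label{sec:model}

\subsection{Brownian dynamics with singular interactions}

Let $d\geq2$, $\T=\R/\Z$ and $q=(x_1,\dots,x_N)\in\cM=(L\T)^{dN}$. Functions on $\cM$ are identified with periodic functions on $\R^{dN}$. We treat two systems, each with a set $I$ of labels and a closed subgroup $\Lambda$ of~$\R^{dN}$.
\begin{itemize}
\item \emph{Solvated ion.} There are $N\geq1$ moving particles and a fixed one at $x_0=0$. We set $I=\{0,\dots,N\}$ and $\Lambda=(L\Z)^{dN}$.
\item \emph{Fluid.} There are $N\geq2$ moving particles and no fixed one. We set $I=\{1,\dots,N\}$ and $\Lambda=(L\Z)^{dN}+\{(z,\dots,z):z\in\R^d\}$.
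\end{itemize}
The periodic distance between $x_i$ and $x_j$ is denoted by $r_{ij}$, and $\Omega\subset\cM$ is the set where all these distances are positive. We write $X\asymp Y$ when $X/Y$ lies between two positive constants.

\begin{assumption}
\label{ass}
The potential is
\[
V(q)=V_0(q)+\sum_{i,j\in I,\ i<j}v_{ij}(r_{ij}).
\]
The function $V_0$ has a Lipschitz gradient on $\cM$, and $V_0(\zeta-q)=V_0(q)$ for all $\zeta\in\Lambda$. Each $v_{ij}$ has a locally Lipschitz derivative on $(0,+\infty)$ and vanishes beyond some $r_{\rm cut}<L/2$. There are $r_0>0$ and exponents $a_{ij}>0$ such that, for almost all $r\in(0,r_0]$,
\[
-v_{ij}'(r)\asymp r^{-a_{ij}-1},\qquad |v_{ij}''(r)|\leq C\,r^{-a_{ij}-2}.
\]
\end{assumption}

This assumption is in force in the whole paper. It implies the inversion symmetry
\begin{equation}
\label{eq:symmetry}
\forall\zeta\in\Lambda,\qquad V(\zeta-q)=V(q).
\end{equation}
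The inverse temperature is absorbed in $V$, and a constant is added so that $V\geq1$. We set
\[
a=\min a_{ij},\qquad b=\max a_{ij},\qquad \gamma=\frac{a}{a+2},\qquad s=2+\frac2a,
\]
and we call $\rho=\max_{p\in\R^{dN}}\dist(p,\Lambda)$ the covering radius of $\Lambda$.

The dynamics and its Gibbs measure are
\begin{equation}
\label{eq:dynamics}
dq_t=-\nabla V(q_t)\,dt+\sqrt2\,dW_t,\qquad \mu(dq)=\pi(q)\,dq=Z^{-1}\rme^{-V(q)}\,dq.
\end{equation}
The scalar product and norm of $L^2(\mu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the norm of $L^4(\mu)$ is written $\|\cdot\|_4$. The following facts are standard. The lower bound on the force in~(i) is in the spirit of~\cite{HM19}, and the second value in~(iii) comes from the covering radius of the lattice $A_{N-1}^*$~\cite[Chapter~4]{CS99}. Short proofs are included in Section~\ref{sec:proof_basic}.

\begin{lemma}
\label{lem:basic}
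\begin{enumerate}[(i)]
\item Almost everywhere, $|\nabla V|^2+|\nabla^2V|\leq CV^s$ and $V\leq C(1+|\nabla V|)^{b/(b+1)}$. There is $c_0>0$ such that $V(q')\asymp V(q)$ whenever $|q'-q|\leq c_0V(q)^{-1/a}$.
\item For $\theta>0$, the function $U_\theta=\theta^2|\nabla V|^2/4-\theta\Delta V/2$ is essentially bounded from below, and every $f\in H^1_{\rm loc}(\Omega)\cap L^2(\rme^{-\theta V})$ satisfies
\begin{equation}
\label{eq:Poincare}
\inf_{\alpha\in\R}\int_\Omega|f-\alpha|^2\,\rme^{-\theta V}\leq C_\theta\int_\Omega|\nabla f|^2\,\rme^{-\theta V}.
\end{equation}
\item The covering radius is given by
\begin{equation}
\label{eq:rho}
\rho^2=\frac{dN}{4}\,L^2\quad\text{(solvated ion)},\qquad\rho^2=\frac{d(N^2-1)}{12N}\,L^2\quad\text{(fluid)}.
\end{equation}
\end{enumerate}
\end{lemma}

The generator $\cL=\Delta-\nabla V\cdot\nabla$ is the self-adjoint operator associated with the closure of the form $\|\nabla f\|^2$ on $C_c^\infty(\Omega)$. The proof of~(ii) shows that the form domain contains the constants. Hence the dynamics started from $\mu$ never leaves~$\Omega$, and $\cL$ has a spectral gap by~\eqref{eq:Poincare}.

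\subsection{Self-diffusion}

Let $\cS$ be the space of locally Lipschitz functions $\psi$ on $\Omega$ which have mean zero under $\mu$ and satisfy $|\psi|+|\nabla\psi|\leq CV^k$ for some $C$ and~$k$. It contains the components $\partial_kV$ of $\nabla V$ and the centered smooth functions on $\cM$. For $\psi\in\cS$ and $q_0\sim\mu$, set
\[
\sigma(\psi)=\int_0^{+\infty}\E\big[\psi(q_t)\psi(q_0)\big]\,dt=\langle\psi,(-\cL)^{-1}\psi\rangle<+\infty.
\]
The Green--Kubo formula for the self-diffusion is
\[
\cD=1-\frac1{dN}\sum_{k=1}^{dN}\sigma(\partial_kV).
\]
Since $|\langle\partial_kV,f\rangle|=|\int\partial_kf\,d\mu|\leq\|\nabla f\|$, one has $0\leq\cD\leq1$.

\subsection{Numerical estimation of the self-diffusion}

For a time step $h>0$, write
\[
p(q)=-h\nabla V(q),\qquad g_h(\delta)=(4\pi h)^{-dN/2}\,\rme^{-|\delta|^2/4h}.
\]
From the configuration $q$, Smart MC proposes a displacement $\delta\in\R^{dN}$ with density $g_h(\delta-p(q))$ and applies the Metropolis rule. As in~\cite{FHS15}, the acceptance probability is computed before $q+\delta$ is brought back into the box. At equilibrium, the accepted moves thus have the density
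\begin{equation}
\label{eq:flux}
j(q,\delta)=\min\Big\{\pi(q)\,g_h\big(\delta-p(q)\big),\ \pi(q+\delta)\,g_h\big(\delta+p(q+\delta)\big)\Big\}
\end{equation}
on $\cM\times\R^{dN}$. This density is \emph{symmetric}, meaning invariant under $(q,\delta)\mapsto(q+\delta,-\delta)$. The evolution operator
\[
Pf(q)=f(q)+\frac1{\pi(q)}\int_{\R^{dN}}\big(f(q+\delta)-f(q)\big)\,j(q,\delta)\,d\delta
\]
is self-adjoint on $L^2(\mu)$, and is a contraction on $L^2(\mu)$ and $L^4(\mu)$. For $\tau\in[0,+\infty]$, define
\[
\sigma_{h,\tau}(\psi)=h\sum_{0\leq n\leq\tau/h}\langle\psi,P^n\psi\rangle,\qquad
\DGK_{h,\tau}=1-\frac1{dN}\sum_{k=1}^{dN}\sigma_{h,\tau}(\partial_kV).
\]
When $V$ and $\psi$ are smooth on $\cM$, \cite[Theorem~2]{FHS15} gives $\sigma_{h,\infty}(\psi)=\sigma(\psi)+O(h)$, and hence $\DGK_{h,\infty}=\cD+O(h)$. The simulations in that paper estimate $\DGK_{h,\tau}$ for a finite~$\tau$.

\section{Sharp error estimates on the self-diffusion}
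\label{sec:results}

Two lemmas underlie the results. In view of~\eqref{eq:flux}, say that a measurable set $A\subset\Omega$ is a \emph{trap of depth $R$} if
\begin{equation}
\label{eq:trap}
\max\Big\{|\delta-p(q)|,\ |\delta+p(q+\delta)|\Big\}\geq R\qquad\text{whenever }q\in A\text{ and }q+\delta\in\Omega.
\end{equation}
In words, either the move or its reverse requires a noise of size at least~$R$.

\begin{lemma}
\label{lem:trap}
There is $c>0$ such that, for all $h\leq1$, $0<\tau<+\infty$, $\psi\in\cS$ and every trap $A$ of depth $R\in[0,\rho]$,
\[
\sigma_{h,\tau}(\psi)\geq c\,h^{1+dN/2}\,\langle\psi,\ind_A\rangle^2\,\min\big(\tau,\rme^{R^2/4h}\big)-h\|\psi\|^2.
\]
\end{lemma}

The second lemma limits the effect that traps can have. It is a weak Poincar\'e inequality of the type studied in~\cite{RW01,ALPW22}, and it takes the place of the uniform ergodicity used in~\cite{FHS15}.

\begin{lemma}
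\label{lem:weak}
There are $h^*,C,C_1>0$ and $m\geq1$ with the following property. Let
\[
\Theta_h(v)=\min\left(C_1hv^s,\ \frac{\rho^2}{4h}\right).
\]
For all $h\leq h^*$, $\theta\in\{1,3/2\}$, $E\in[1,+\infty]$ and $f\in L^4(\mu)$,
\[
\inf_{\alpha\in\R}\int_\Omega|f-\alpha|^2\rme^{-\theta V}\leq\frac{C}{h^m}\left[\sup_{1\leq v\leq E}\Big(v^m\rme^{(1-\theta)v+\Theta_h(v)}\Big)\Big(\|f\|^2-\|Pf\|^2\Big)+\rme^{-E/4}\|f\|_4^2\right].
\]
\end{lemma}

\subsection{Error estimates for the Green--Kubo series}

\begin{theorem}
\label{thm:series}
Under Assumption~\ref{ass}, there are $h^*,c,C>0$ such that, for $0<h\leq h^*$, the series defining $\DGK_{h,\infty}$ converges absolutely and
\begin{equation}
\label{eq:main}
\exp\left(\frac{\rho^2}{4h}-C\,h^{-b/(b+1)}\right)\leq\cD-\DGK_{h,\infty}\leq\exp\left(\frac{\rho^2}{4h}-c\,h^{-a/(a+1)}\right),
\end{equation}
with $\rho$ given by~\eqref{eq:rho}.

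With constants depending on $\psi\in\cS$, the upper bound also holds for $h\sum_{n\geq0}|\langle\psi,P^n\psi\rangle|$. The lower bound holds for $\sigma_{h,\infty}(\psi)$ if $\psi$ extends continuously to $\cM$ with $\psi(0,\dots,0)\neq0$.
\end{theorem}

By the last statement, the blow-up also affects smooth bounded observables. It is therefore not caused by the unboundedness of the force as an observable.

The origin of $\rho$ is as follows. Near a collision the force is much larger than the energy. Configurations where $p(q)$ is comparable to the size of the box thus have probability $\rme^{-o(1/h)}$, which is not small enough to compensate for holding times of order $\rme^{c/h}$. To leave such a configuration cheaply, the chain must jump by about $p(q)$ and land where the force is about the opposite. By~\eqref{eq:symmetry}, all the points $\zeta-q$ with $\zeta\in\Lambda$ have the opposite force, and one of them is within distance $\rho$ of $q+p(q)$. This gives the upper bound. For the lower bound we build a cluster of all the particles for which $p(q)$ is as far as possible from~$\Lambda$, and we show that no other landing point is substantially better.

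\subsection{Error estimates for the truncated series}

\begin{theorem}
\label{thm:window}
Under Assumption~\ref{ass}, there are $h^*,c,C>0$ such that the following holds for $0<h\leq h^*$.
\begin{enumerate}[(i)]
\item If $0\leq\tau\leq\exp(c\,h^{-\gamma})$, then
\begin{equation}
\label{eq:window}
c\,\rme^{-C\tau}-Ch\leq\DGK_{h,\tau}-\cD\leq C\,\rme^{-c\tau}+Ch.
\end{equation}
The same bounds hold for $\sigma(\psi)-\sigma_{h,\tau}(\psi)$, with constants depending on $\psi\in\cS\setminus\{0\}$.
\item If $\exp(C\,h^{-\gamma})\leq\tau\leq+\infty$, then $\DGK_{h,\tau}\leq-\exp(h^{-\gamma})$.
\end{enumerate}
Moreover, if $h^\gamma\log\tau_h\to+\infty$ as $h\to0$, then
\begin{equation}
\label{eq:crossover}
\log\big(\cD-\DGK_{h,\tau_h}\big)=(1+o(1))\,\min\left(\log\tau_h,\ \frac{\rho^2}{4h}\right).
\end{equation}
\end{theorem}

After adjusting the constants, the error is therefore $O(h)$ for $C\log(1/h)\leq\tau\leq\exp(c\,h^{-\gamma})$. It is not $O(h)$ for $\tau\leq c\log(1/h)$, nor for $\tau\geq\exp(C\,h^{-\gamma})$.

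\begin{remark}
\label{rem:Einstein}
The Einstein formula cannot blow up in this way. Let $\delta^0,\delta^1,\dots$ be the displacements of the stationary chain $(q^n)$, equal to zero upon rejection, and let $\overline\delta(q)=\E[\delta^0\,|\,q^0=q]$. The symmetry of $j$ gives $\E[\delta^0\,|\,q^1]=-\overline\delta(q^1)$, so that $\E[\delta^0\cdot\delta^k]=-\langle\overline\delta,P^{k-1}\overline\delta\rangle$ for $k\geq1$. Since $1+\lambda+\dots+\lambda^k\geq0$ on $[-1,1]$, it follows that, for all $n\geq1$,
\[
0\leq\frac{\E|\delta^0+\dots+\delta^{n-1}|^2}{2dN\,nh}\leq\frac{\E|\delta^0|^2}{2dNh}\leq1+\frac{h\|\nabla V\|^2}{2dN}.
\]
The two numerical methods of~\cite{FHS15}, which agree up to $O(h)$ for smooth potentials, thus differ by an exponentially large amount under Assumption~\ref{ass}.
\end{remark}

\section{Application to Lennard-Jones systems}
\label{sec:LJ}

\subsection{The Lennard-Jones fluid}

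For a Lennard-Jones fluid with a $C^{1,1}$ truncation at $r_{\rm cut}<L/2$, one has $a=b=12$ and $\gamma=6/7$. The two sides of~\eqref{eq:main} then also identify the order of the second term. In dimension three,
\[
\frac{(N^2-1)L^2}{16Nh}-\log\big(\cD-\DGK_{h,\infty}\big)\asymp h^{-12/13}.
\]

\subsection{The case of solvated ions}

The system of~\cite[Section~3.2]{FHS15} has $d=3$, $N=20$, $L^3=50$ and $r_{\rm cut}=1.76<L/2$. The solvent particles repel each other with exponent $12$, and the ion repels them with exponent~$24$. The truncated potentials have a Lipschitz derivative at the cut-off. Assumption~\ref{ass} therefore holds for this system exactly as it was simulated, and
\[
\lim_{h\to0}h\log\big(\cD-\DGK_{h,\infty}\big)=\frac{15}{4}\,50^{2/3}\approx50.9.
\]
Again $\gamma=6/7$. The error linear in $h$ observed in~\cite{FHS15} for a truncated sum is consistent with~\eqref{eq:window}.

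Our statements concern the bias, that is, exact expectations. The traps that we construct have probability at most $\exp(-c\,h^{-6/7})$, so that for small $h$ a simulation of realistic size started at equilibrium is unlikely to visit them.

\section{Possible modifications of the scheme}
\label{sec:tracks}

Changing the acceptance rule does not remove the blow-up. Consider any rule, applied to the same proposal, for which the density of accepted moves is symmetric. This density is bounded by both terms in~\eqref{eq:flux}, hence by~$j$, as observed by Peskun~\cite{Peskun73}. The proof of Lemma~\ref{lem:trap} uses only this upper bound. The lower bound in~\eqref{eq:main} and Theorem~\ref{thm:window}(ii) therefore persist, with $\sigma_{h,\infty}$ read as a lower limit of partial sums. For Barker's rule the density lies between $j/2$ and $j$, so that Lemma~\ref{lem:weak} and all of Theorem~\ref{thm:series} hold with the same~$\rho$.

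One may also replace $g_h$ by its periodization in the acceptance ratio. The value of $\rho$ is tied to the convention~\eqref{eq:flux}, but the blow-up is not. The traps of Lemma~\ref{lem:pair} below satisfy~\eqref{eq:trap} for the distance of the torus as well, and the periodized Gaussian is at most $Ch^{-dN/2}\rme^{-R^2/4h}$ at distance at least $R$ from the origin. Hence~\eqref{eq:pair_bound} remains true. It gives Theorem~\ref{thm:window}(ii) and, for $t=1/(Kh)$, an error of at least $\rme^{c/h}$ for the full series.

A remedy other than truncation should therefore be sought in the proposal. Our lower bounds do not cover truncated drifts~\cite{RT96} or the midpoint proposals of~\cite{FS17}, and we leave the singular case open for these.

\section{Proof of the results}
\label{sec:proofs}

Below, $h$ is always small enough. The positive constants $c,C$ may depend on $V$, $d$, $N$, $L$ and the observable, but not on $h$ or $\tau$. The notation $O(h^\infty)$ means $O(h^k)$ for every~$k$.

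\subsection{Proof of Lemma~\ref{lem:basic}}
\label{sec:proof_basic}

Assumption~\ref{ass} gives $V\asymp1+\sum r_{ij}^{-a_{ij}}$, so that $r_{ij}\geq cV^{-1/a}$. The upper bounds on the derivatives and the comparison of $V(q')$ with $V(q)$ follow.

Let $\Phi=\max r_{ij}^{-a_{ij}-1}$ and $r_1=\min(r_0,L/4)/(N+1)$. We claim that
\begin{equation}
\label{eq:coercive}
|\nabla V|\geq c\,\Phi-C.
\end{equation}
Let $(i,j)$ realize the maximum. We may assume that $r_{ij}<r_1$, since $\Phi$ is bounded otherwise. Join two particles when their distance is less than $r_1$, and let $\mathcal C$ be the connected component of $i$ and~$j$. Its diameter is less than $L/4$, so it lifts isometrically to $\R^d$. A hyperplane orthogonal to $x_i-x_j$ splits $\mathcal C$ into two parts, one containing $i$ and the other~$j$. Let $S$ be a part which does not contain the label~$0$, and let $e$ be the unit normal pointing towards~$S$. In the sum $-\sum_{k\in S}e\cdot\nabla_{x_k}V$, the forces internal to $S$ cancel. Those exerted by $\mathcal C\setminus S$ are nonnegative, and one of them equals $-v_{ij}'(r_{ij})$. All other terms are bounded. This proves~\eqref{eq:coercive}, and~(i) follows from $V\leq C(1+\Phi)^{b/(b+1)}$.

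We also have $|\nabla^2V|\leq C(1+\Phi)^{(a+2)/(a+1)}$. This exponent is less than~$2$, so $U_\theta$ is bounded from below by~\eqref{eq:coercive}. For $f\in C_c^\infty(\Omega)$ and $F=f\rme^{-\theta V/2}$, an integration by parts gives
\[
\int|\nabla f|^2\rme^{-\theta V}=\int|\nabla F|^2+U_\theta F^2.
\]
By Rellich's theorem on $\cM$, the domain of the closure of this form embeds compactly in $L^2(\rme^{-\theta V})$. This domain contains every $f\in H^1_{\rm loc}(\Omega)$ such that $f$ and $\nabla f$ are in $L^2(\rme^{-\theta V})$. Indeed, one reduces to bounded $f$ by truncation, and then multiplies $f$ by a cut-off function of $V/R$, whose gradient tends to zero in $L^2(\rme^{-\theta V})$ as $R\to+\infty$. Finally, $\Omega$ is connected because $d\geq2$, so the form vanishes only on constants. This proves~\eqref{eq:Poincare}.

The value of $\rho$ for the solvated ion is clear. For the fluid, the $d$ Cartesian directions decouple, and $\rho^2/(dL^2)$ is the maximum over $y\in\R^N$ of $\min_zF_y(z)$, where $F_y(z)=\sum_i\dist(y_i-z,\Z)^2$. The circle splits into $N$ arcs of lengths $l_k\geq0$, on each of which $F_y$ equals a parabola $N(z-z_k)^2+m_k$. Each parabola dominates $F_y$ on~$\R$, so $m_k\geq\min F_y$. Therefore
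\[
\frac N{12}=\int_0^1F_y\geq\min F_y+\frac N{12}\sum_kl_k^3\geq\min F_y+\frac1{12N}.
\]
For $y_i=i/N$, every $m_k$ equals $(N^2-1)/(12N)$, so this bound is attained.

\subsection{Proof of Lemma~\ref{lem:trap}}

Let $n_\tau=\lfloor\tau/h\rfloor+1$. For $\lambda\in[-1,1]$,
\[
1+\sum_{n=0}^{n_\tau-1}\lambda^n\geq\frac1{1-\lambda+1/n_\tau}.
\]
For $\lambda<0$ this holds because the sum is nonnegative. For $\lambda\geq0$ it follows from $\lambda^{n_\tau}\leq(1+n_\tau(1-\lambda))^{-1}$. The spectral theorem and the Cauchy--Schwarz inequality then give
\begin{equation}
\label{eq:test}
\sigma_{h,\tau}(\psi)+h\|\psi\|^2\geq h\big\langle\psi,(\Id-P+n_\tau^{-1})^{-1}\psi\big\rangle\geq\frac{\langle\psi,\ind_A\rangle^2}{h^{-1}\langle\ind_A,(\Id-P)\ind_A\rangle+\tau^{-1}}.
\end{equation}
Since $\pi$ is bounded, \eqref{eq:flux} and~\eqref{eq:trap} imply
\[
\langle\ind_A,(\Id-P)\ind_A\rangle\leq\int_A\int_{\R^{dN}}j\leq Ch^{-dN/2}\int_{\R^{dN}}\rme^{-\max(|z|,R)^2/4h}\,dz\leq Ch^{-dN/2}\,\rme^{-R^2/4h},
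\]
where the last step uses $R\leq\rho$ and $h\leq1$. Inserting this in~\eqref{eq:test} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:weak}}
\label{sec:proof_weak}

We show that the transition probabilities from neighboring points overlap, and then transfer~\eqref{eq:Poincare} to the chain by local averaging. Set
\[
\ell(q)=hV(q)^{-s},\qquad B_q=\{q':|q'-q|<\ell(q)\},
\]
and let $\mathcal AF(q)$ be the Lebesgue average of $F$ over $B_q$. By Lemma~\ref{lem:basic}(i), $|\nabla\ell|\leq1$, and for $q'\in B_q$,
\begin{equation}
\label{eq:ball}
|V(q')-V(q)|\leq1,\qquad|p(q')-p(q)|\leq h,\qquad\ell(q')\asymp\ell(q).
\end{equation}
In particular $|q-q'|\leq C\ell(q')$. Fubini's theorem therefore gives, for $F\geq0$ and fixed $k\geq0$,
\begin{equation}
\label{eq:Fubini}
\int_\Omega V^k\rme^{-\theta V}\mathcal AF\leq C\int_\Omega V^k\rme^{-\theta V}F.
\end{equation}

\paragraph{Overlap.} We claim that for each $q\in\Omega$ there is an absolutely continuous probability measure $\nu_q$ on $\cM$ such that
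\begin{equation}
\label{eq:overlap}
\forall q'\in B_q,\qquad P(q',\cdot)\geq\omega(q)\,\nu_q,\qquad\omega(q)=c\,\ell(q)^{dN}\,\rme^{-\Theta_h(V(q))}.
\end{equation}
Lift $q$ to $\R^{dN}$ and let $q',y\in B_q$. We consider two moves from~$q'$.

The first one goes to $y$, with $\delta=y-q'$. Both $|\delta-p(q')|$ and $|\delta+p(y)|$ are at most $ChV(q)^{s/2}$, and $\pi(y)\geq\rme^{-2}\pi(q')$. For a suitable $C_1$, this gives
\[
j(q',\delta)\geq c\,\pi(q')\,\rme^{-C_1hV(q)^s}.
\]

For the second one, choose $\zeta\in\Lambda$, depending only on $q$ and $h$, with $|\zeta-2q-p(q)|\leq\rho$. The move goes to $\zeta-y$, with $\delta=\zeta-y-q'$. By~\eqref{eq:symmetry}, $\pi(\zeta-y)=\pi(y)$ and $p(\zeta-y)=-p(y)$. Using~\eqref{eq:ball} and $\ell\leq h$,
\[
|\delta-p(q')|\leq\rho+3h,\qquad|\delta+p(\zeta-y)|=|\delta-p(y)|\leq\rho+3h.
\]
Hence $j(q',\delta)\geq c\,\pi(q')\,\rme^{-\rho^2/4h}$, however large the force at $q$ may be.

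The claim follows by taking for $\nu_q$ the uniform law on $B_q$ or on $\zeta-B_q$, according to which term realizes the minimum in~$\Theta_h(V(q))$.

\paragraph{Control of local oscillations.} Define
\[
\Gamma(q)=\int|f(q)-Pf(y)|^2\,P(q,dy),\qquad\mathcal O(q)=\frac1{|B_q|}\int_{B_q}|f(q')-f(q)|^2\,dq'.
\]
Expanding the square gives $\int\Gamma\,d\mu=\|f\|^2-\|Pf\|^2$. We integrate the inequality
\[
|f(q')-f(q)|^2\leq2|f(q')-Pf(y)|^2+2|f(q)-Pf(y)|^2
\]
against $\nu_q(dy)$ and use~\eqref{eq:overlap}. This gives the first of the two bounds
\begin{equation}
\label{eq:osc}
\mathcal O\leq\frac2\omega\big(\Gamma+\mathcal A\Gamma\big),\qquad\mathcal O\leq2\big(f^2+\mathcal A(f^2)\big),
\end{equation}
and the second one is immediate.

\paragraph{Averaging.} Let $\chi$ be a smooth probability density supported in the unit ball, and set
\[
\overline f(q)=\int f(q')\,\ell(q)^{-dN}\chi\left(\frac{q'-q}{\ell(q)}\right)dq'.
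\]
The gradient of this kernel with respect to $q$ is bounded by $C\ell(q)^{-dN-1}$, and its integral in $q'$ vanishes. Hence $|\overline f-f|^2\leq C\mathcal O$ and $|\nabla\overline f|^2\leq C\ell^{-2}\mathcal O$. The function $\overline f$ is $C^1$ on $\Omega$, and lies in $L^2(\rme^{-\theta V})$ by~\eqref{eq:Fubini}. Applying~\eqref{eq:Poincare} to it yields
\[
\inf_\alpha\int_\Omega|f-\alpha|^2\rme^{-\theta V}\leq Ch^{-2}\int_\Omega V^{2s}\,\mathcal O\,\rme^{-\theta V}.
\]
On $\{V\leq E\}$, we use the first bound in~\eqref{eq:osc} and then~\eqref{eq:Fubini}. This gives the first term in the lemma, with $m=s(dN+2)$. On $\{V>E\}$, we use the second bound, in which $f$ can be replaced by $f\ind_{V>E-1}$. By~\eqref{eq:Fubini} and the Cauchy--Schwarz inequality, this part is at most
\[
Ch^{-2}\int_{V>E-1}V^{2s}f^2\,\rme^{-V}\leq Ch^{-2}\,\rme^{-E/4}\,\|f\|_4^2 .
\]

\subsection{Proof of Theorem~\ref{thm:series}}

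\paragraph{Upper bound.} Let $\psi\in\cS$ and $f\in L^4(\mu)$. Since $\psi$ is centered,
\[
\langle\psi,f\rangle^2\leq Z^{-2}\left(\int\psi^2\rme^{-V/2}\right)\inf_\alpha\int|f-\alpha|^2\rme^{-3V/2}.
\]
We apply Lemma~\ref{lem:weak} with $\theta=3/2$ and $E=+\infty$. Note that $2/s=a/(a+1)$. For $v\leq c_1h^{-a/(a+1)}$ with $c_1$ small, we thus have $\Theta_h(v)\leq\rho^2/8h$. For larger $v$, we use $\Theta_h(v)\leq\rho^2/4h$ and $v^m\rme^{-v/2}\leq C\rme^{-v/4}$. After absorbing the powers of~$h$,
\[
\langle\psi,f\rangle^2\leq K_h\big(\|f\|^2-\|Pf\|^2\big),\qquad K_h=\exp\left(\frac{\rho^2}{4h}-c\,h^{-a/(a+1)}\right).
\]
Take $f=\sum_{n<M}P^{2n}\psi$. Then $\|f\|^2-\|Pf\|^2=\langle f,\psi-P^{2M}\psi\rangle\leq\langle f,\psi\rangle$, so that
\[
\sum_{n<M}\|P^n\psi\|^2=\langle f,\psi\rangle\leq K_h
\]
for all $M$. Since
\begin{equation}
\label{eq:even}
|\langle\psi,P^n\psi\rangle|\leq\|P^{\lfloor n/2\rfloor}\psi\|^2,
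\end{equation}
we obtain $h\sum_n|\langle\psi,P^n\psi\rangle|\leq2hK_h\leq K_h$. The choices $\psi=\partial_kV$ give the upper bound in~\eqref{eq:main}.

\paragraph{Lower bound.} It relies on the following construction.

\begin{lemma}
\label{lem:deep}
There is $q^*\in\Omega$, tending to $(0,\dots,0)$ as $h\to0$, such that $|\nabla V(q^*)|\asymp1/h$ and $B_{q^*}$ is a trap of depth $\rho-Ch^{1/(b+1)}$.
\end{lemma}

Let $A=B_{q^*}$. Lemma~\ref{lem:basic}(i) gives $V(q^*)\leq Ch^{-b/(b+1)}$, so that $\mu(A)\geq\exp(-Ch^{-b/(b+1)})$. On~$A$, the vector $\nabla V$ stays within distance $1$ of $\nabla V(q^*)$, whose norm exceeds~$2$. Therefore
\begin{equation}
\label{eq:force_A}
\sum_k\langle\partial_kV,\ind_A\rangle^2=\left|\int_A\nabla V\,d\mu\right|^2\geq\mu(A)^2.
\end{equation}
The depth $R$ of the trap satisfies $R^2/4h\geq\rho^2/4h-Ch^{-b/(b+1)}$. Lemma~\ref{lem:trap} thus yields
\begin{equation}
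\label{eq:deep_bound}
-\DGK_{h,\tau}\geq\exp\big(-Ch^{-b/(b+1)}\big)\min\big(\tau,\rme^{\rho^2/4h}\big)-C.
\end{equation}
Letting $\tau\to+\infty$ gives the lower bound in~\eqref{eq:main}. If $\psi$ is continuous and nonzero at the origin, then $|\langle\psi,\ind_A\rangle|\geq c\,\mu(A)$, and the same argument applies.

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
We choose a displacement $p^*$ at maximal distance from $\Lambda$, realize it with a collinear cluster, and check that all moves out of this cluster are costly. Call a \emph{cut} a nonempty set $S\subsetneq I$ which does not contain the label~$0$.

\emph{Choice of $p^*$.} For an integer $K$ and $1\leq i\leq N$, let $p_i^*=y_i(1,\dots,1)\in\R^d$, where
\[
\frac{y_i}L=K+\frac12\quad\text{(solvated ion)},\qquad
\frac{y_i}L=\frac iN-\frac{N+1}{2N}+K\big(N\ind_{i=N}-1\big)\quad\text{(fluid)}.
\]
By the proof of Lemma~\ref{lem:basic}(iii), $\dist(p^*,\Lambda)=\rho$. For the fluid, $\sum_iy_i=0$. We fix $K$, independently of $h$, so large that
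\begin{equation}
\label{eq:cuts}
\Big|\sum_{i\in S}p_i^*\Big|\geq1+\sqrt N\,(2\rho+1)\qquad\text{for every cut }S,
\end{equation}
and that $Y_k=\sum_{i\geq k}y_i>0$ for every label $k>\min I$.

\emph{Construction of $q^*$.} Let $e=(1,\dots,1)/\sqrt d$. Consider the configurations $x_i=\xi_ie$, where $\xi_{\min I}=0$ and the gaps $z_k=\xi_k-\xi_{k-1}$ lie in $(0,r_1]$. On these, $r_{ij}=|\xi_i-\xi_j|$. Set
\[
F(z)=h\sum_{i<j}v_{ij}(\xi_j-\xi_i)+\sqrt d\sum_{i=1}^Ny_i\xi_i=h\sum_{i<j}v_{ij}(\xi_j-\xi_i)+\sqrt d\sum_{k>\min I}Y_kz_k.
\]
This function tends to $+\infty$ when a gap tends to zero, so it has a minimizer. If some gap equals $r_1$, then $F\geq c-Ch$. If all gaps equal $\eps$, then $F\leq C\eps+C_\eps h$. Choosing $\eps$ and then $h$ small, we see that the minimizer is an interior point. Let $q^*$ be the corresponding configuration.

At $q^*$ all pair forces are parallel to $e$. The first order conditions thus read $-h\nabla_{x_i}(V-V_0)(q^*)=p_i^*$ for $i>\min I$. For the fluid this also holds for $i=1$, since both sides sum to zero over~$i$. With~\eqref{eq:ball}, we obtain
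\begin{equation}
\label{eq:pstar}
\forall q\in B_{q^*},\qquad|p(q)-p^*|\leq Ch.
\end{equation}

\emph{Only total collisions produce such forces.} Suppose that $q'\in\Omega$ satisfies $|p(q')-p^*|\leq2\rho+1$ or $|p(q')+p^*|\leq2\rho+1$. By~\eqref{eq:cuts}, the total force on every cut $S$ has norm at least $1/h$. The forces internal to $S$ cancel and $\nabla V_0$ is bounded. Hence some pair with $i\in S$ and $j\notin S$ exerts a force of norm at least $c/h$, which implies $r_{ij}\leq Ch^{1/(b+1)}$. As this holds for every cut, the pairs at such distances form a connected graph on~$I$. All the particles are then within $Ch^{1/(b+1)}$ of each other, so every lift of $q'$ satisfies
\begin{equation}
\label{eq:near}
\dist(q',\Lambda)\leq Ch^{1/(b+1)}.
\end{equation}
This applies to all points of $B_{q^*}$. It also shows that $q^*\to(0,\dots,0)$, since the first particle of $q^*$ is at the origin.

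\emph{Depth of the trap.} Let $q\in B_{q^*}$. We may assume that both terms in~\eqref{eq:trap} are at most~$\rho$. Then $|p(q+\delta)+p^*|\leq2\rho+Ch$ by~\eqref{eq:pstar}, so that both $q$ and $q+\delta$ satisfy~\eqref{eq:near}. Since $\Lambda$ is a group, $\dist(\delta,\Lambda)\leq Ch^{1/(b+1)}$. Consequently,
\[
|\delta-p(q)|\geq\dist(p^*,\Lambda)-\dist(\delta,\Lambda)-Ch\geq\rho-Ch^{1/(b+1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}

We use two further lemmas, proved at the end of the section. The first one deals with truncation times which are polynomial in $1/h$. The second one provides traps made of a single pair of particles.

\begin{lemma}
\label{lem:short}
Let $\psi\in\cS\setminus\{0\}$ and $M>0$. For $h$ small enough and $0\leq\tau\leq h^{-M}$,
\[
c\,\rme^{-C\tau}-Ch\leq\sigma(\psi)-\sigma_{h,\tau}(\psi)\leq C\rme^{-c\tau}+Ch.
\]
\end{lemma}

\begin{lemma}
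\label{lem:pair}
There is $K>0$ such that, for $h$ small enough and $Kh^{-\gamma}\leq t\leq1/(Kh)$, some $\widehat q\in\Omega$ has the following properties: $|\nabla V(\widehat q)|\geq2$, $V(\widehat q)\leq Ct\,(h^\gamma t)^{-1/2}$ with $C$ independent of~$t$, and $B_{\widehat q}$ is a trap of depth $2\sqrt{ht}\leq\rho$.
\end{lemma}

\paragraph{Proof of (i).} Let $X_n=\|P^n\psi\|^2$. Since $s-1=1/\gamma$, we can fix $c_2>0$ such that $\Theta_h(v)\leq v/48$ for $v\leq E_h:=c_2h^{-\gamma}$. For $1\leq E\leq E_h$, Lemma~\ref{lem:weak} with $\theta=1$ and $f=P^n\psi$ gives
\[
X_n\leq Ch^{-m}\Big[\rme^{E/24}(X_n-X_{n+1})+\rme^{-E/4}\Big].
\]
Iterating this inequality at fixed $E$,
\[
X_n\leq X_0\exp\big(-c\,h^m\rme^{-E/24}\,n\big)+Ch^{-m}\rme^{-E/4}.
\]
For $n\geq h^{-4m}$, choose $E=\min(E_h,12\log n)$. Then $h^m\rme^{-E/24}n\geq n^{1/4}$, and therefore
\[
X_n\leq Ch^{-m}\big(n^{-3}+\rme^{-E_h/4}\big).
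\]
Let $\tau_0=h^{-4m}$. For $\tau_0\leq\tau\leq\rme^{E_h/8}$, we deduce from~\eqref{eq:even} that
\[
|\sigma_{h,\tau}(\psi)-\sigma_{h,\tau_0}(\psi)|\leq Ch+C\tau h^{-m}\rme^{-E_h/4}\leq Ch.
\]
Lemma~\ref{lem:short} with $M=4m$ covers $\tau\leq\tau_0$. For $\tau\geq\tau_0$ the exponential terms in~\eqref{eq:window} are $O(h)$, so the last estimate extends the bounds up to $\rme^{E_h/8}$. Summing over $\psi=\partial_kV$ gives~\eqref{eq:window}.

\paragraph{Proof of (ii) and of~\eqref{eq:crossover}.} The trap $A=B_{\widehat q}$ of Lemma~\ref{lem:pair} satisfies~\eqref{eq:force_A}, and $\mu(A)\geq c\,h^{dN}\rme^{-2V(\widehat q)}$. Powers of $h$ can be absorbed, because $t(h^\gamma t)^{-1/2}\geq c\,h^{-\gamma}$. Lemma~\ref{lem:trap} thus gives
\begin{equation}
\label{eq:pair_bound}
-\DGK_{h,\tau}\geq\exp\left(t-\frac{Ct}{(h^\gamma t)^{1/2}}\right)-C\qquad\text{for }Kh^{-\gamma}\leq t\leq\frac1{Kh}\text{ and }\tau\geq\rme^t.
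\end{equation}
The case $\tau=+\infty$ is included by passing to the limit. Taking $t=K'h^{-\gamma}$ with a large constant $K'$ proves~(ii).

The upper bound in~\eqref{eq:crossover} follows from $|\sigma_{h,\tau}(\psi)|\leq(\tau+h)\|\psi\|^2$ and from the bound on the absolute series in Theorem~\ref{thm:series}. For the lower bound, fix $\kappa\in(b/(b+1),1)$. When $\log\tau_h\geq h^{-\kappa}$, use~\eqref{eq:deep_bound}. Otherwise, use~\eqref{eq:pair_bound} with $t=\log\tau_h$.

\medskip

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We modify the chain at high energies, an idea which goes back to the patching argument of~\cite{BH13}. Here the modification consists in using the transitions of the exact dynamics there. The result is then compared with $Q=\rme^{h\cL}$ through the variational formula for the asymptotic variance~\cite{KV86}.

\emph{Step 1: comparison of the kernels.} The operator $-\cL$ is conjugate to $-\Delta+U_1$. The potential $U_1$ is bounded from below and locally bounded on $\Omega$, and Brownian paths almost surely avoid $\cM\setminus\Omega$. The Feynman--Kac formula~\cite[Section~6]{Simon79} gives $\langle f,Qf'\rangle=\iint f(q)f'(q+\delta)\,j^0(q,\delta)\,d\delta\,dq$ for $f,f'\in L^2(\mu)$, with the symmetric density
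\[
j^0(q,\delta)=\sqrt{\pi(q)\pi(q+\delta)}\;g_h(\delta)\;\E\left[\exp\left(-\int_0^hU_1(\beta_t)\,dt\right)\right].
\]
Here $\beta$ is the bridge of $\sqrt2\,W$ from $q$ to $q+\delta$ in time $h$. Consider the symmetric set
\[
\cG=\Big\{(q,\delta):\ V(q)^s\leq h^{-1/3},\ \ V(q+\delta)^s\leq h^{-1/3},\ \ |\delta|\leq h^{1/3}\Big\}.
\]
The marginals of $j$ and $j^0$ in $q$ and in $q+\delta$ are at most $\mu$, and $\mu(V^s>h^{-1/3})=O(h^\infty)$. Moreover $j^0\leq Cg_h(\delta)$ and $j\leq Cg_h(\delta-p(q))$, where $|p(q)|\leq Ch^{5/6}$ if $V(q)^s\leq h^{-1/3}$. Gaussian tail bounds then show that
\begin{equation}
\label{eq:bad}
\iint_{\cG^c}(j+j^0)=O(h^\infty).
\end{equation}

Let $(q,\delta)\in\cG$. Then $V(q)^{-1/a}\geq h^{1/6}$. By Lemma~\ref{lem:basic}(i), on the ball of radius $2h^{1/3}$ around $q$ we have $V\asymp V(q)$ and $|\nabla V|^2+|\nabla^2V|\leq CV(q)^s$. In particular $|\nabla V|\leq Ch^{-1/6}$, so that $\pi\asymp\pi(q)$ on this ball. The bridge leaves the ball with probability $O(h^\infty)$, hence the expectation in $j^0$ is $1+O(hV(q)^s)$. On the other hand,
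\[
\frac{\pi(q)\,g_h(\delta-p(q))}{\sqrt{\pi(q)\pi(q+\delta)}\,g_h(\delta)}=\exp\left(\frac{V(q+\delta)-V(q)-\delta\cdot\nabla V(q)}2-\frac h4|\nabla V(q)|^2\right),
\]
and the second term in~\eqref{eq:flux} has the symmetric expression. Define $\eta=j/j^0$ on $\cG$ and $\eta=1$ elsewhere. Taylor's formula gives
\begin{equation}
\label{eq:eta}
|\eta-1|\leq C\,V(q)^s\big(h+|\delta|^2\big)\,\ind_\cG\leq\frac12.
\end{equation}

\emph{Step 2: the modified operator.} For a symmetric density $J$, let
\[
\cE_J(f,f')=\frac12\iint\big(f(q+\delta)-f(q)\big)\big(f'(q+\delta)-f'(q)\big)\,J(q,\delta)\,d\delta\,dq.
\]
The forms $\cE_j$ and $\cE_{j^0}$ are those of $\Id-P$ and $\Id-Q$. Define a self-adjoint operator $\widetilde P$ by $\langle f,(\Id-\widetilde P)f'\rangle=\cE_{\eta j^0}(f,f')$. It need not be a Markov operator, but it fixes the constants, and by~\eqref{eq:eta},
\begin{equation}
\label{eq:sandwich}
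\tfrac12(\Id-Q)\leq\Id-\widetilde P\leq\tfrac32(\Id-Q).
\end{equation}
Its spectrum on centered functions is thus contained in $[-1/2,1-ch]$.

The densities $j$ and $\eta j^0$ agree on $\cG$. By H\"older's inequality and~\eqref{eq:bad},
\[
|\langle f,(P-\widetilde P)f'\rangle|\leq O(h^\infty)\,\|f\|_4\,\|f'\|.
\]
Now $P^n-\widetilde P^n=\sum_{k<n}P^k(P-\widetilde P)\widetilde P^{n-1-k}$, where $P$ contracts $L^4(\mu)$ and $\widetilde P$ contracts $L^2(\mu)$. Hence $|\langle\psi,(P^n-\widetilde P^n)\psi\rangle|\leq n\,O(h^\infty)$. For centered $f$, put $\|f\|_*^2=h\langle f,(\Id-\widetilde P)^{-1}f\rangle$, and let $\nu$ be the spectral measure of $\psi$ for $\widetilde P$. Summing over $n<n_\tau=\lfloor\tau/h\rfloor+1$, we obtain for $\tau\leq h^{-M}$
\begin{equation}
\label{eq:split}
\sigma_{h,\tau}(\psi)=\|\psi\|_*^2-\int\frac{h\,\lambda^{n_\tau}}{1-\lambda}\,\nu(d\lambda)+O(h^\infty).
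\end{equation}
Negative values of $\lambda$ contribute $O(h)$ to the integral, and the interval $[0,1-ch]$ contributes at most $C\rme^{-c\tau}$. By~\eqref{eq:sandwich}, $\int(1-\lambda)\,d\nu\leq\frac32h\|\nabla\psi\|^2$, so at least half of the mass of $\nu$ lies in $[1-Ch,1]$. The positive values of $\lambda$ thus contribute at least $c\,\rme^{-C\tau}$. In view of~\eqref{eq:split}, it only remains to prove that
\begin{equation}
\label{eq:goal}
\|\psi\|_*^2=\sigma(\psi)+O(h).
\end{equation}

\emph{Step 3: a weighted estimate.} Let $u=(-\cL)^{-1}\psi$. The operator $f\mapsto\rme^{t\cL}f-\int f\,d\mu$ has norm at most $\rme^{-ct}$ on $L^2(\mu)$ and at most $2$ on $L^\infty$. By interpolation its norm on $L^4(\mu)$ decays exponentially, and so $u\in L^4(\mu)$. Test the equation $-\cL u=\psi$ against $u\varphi^2$, where $\varphi=\min(V,R)^{s/2}$ is bounded and Lipschitz. This gives
\[
\int\varphi^2|\nabla u|^2\,d\mu\leq2\int|\psi u|\,\varphi^2\,d\mu+4\int u^2|\nabla\varphi|^2\,d\mu.
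\]
The functions $\psi$, $\varphi$ and $\nabla\varphi$ are bounded by a multiple of a power of $V$, uniformly in $R$. Letting $R\to+\infty$, we conclude that
\begin{equation}
\label{eq:weighted}
\int V^s|\nabla u|^2\,d\mu<+\infty.
\end{equation}

\emph{Step 4: proof of~\eqref{eq:goal}.} Let $\psi_h=h^{-1}(\Id-Q)u$. For $x>0$, one has
\[
\frac1{1-\rme^{-x}}\left(1-\frac{1-\rme^{-x}}x\right)^2\leq Cx,\qquad0\leq\frac1x-\frac{1-\rme^{-x}}{x^2}\leq\frac12.
\]
The spectral theorem for $-h\cL$ and~\eqref{eq:sandwich} turn these inequalities into
\begin{equation}
\label{eq:psi_h}
\|\psi-\psi_h\|_*\leq Ch\|\nabla\psi\|,\qquad h^{-1}\cE_{j^0}(u,u)=\sigma(\psi)+O(h).
\end{equation}
Next,
\[
h\|\psi_h\|_*^2=\sup_f\Big\{2\cE_{j^0}(u,f)-\cE_{\eta j^0}(f,f)\Big\}.
\]
The choice $f=u$ gives a lower bound, and the pointwise inequality $2xy-\eta y^2\leq x^2/\eta$ gives an upper bound:
\[
\cE_{(2-\eta)j^0}(u,u)\leq h\|\psi_h\|_*^2\leq\cE_{j^0/\eta}(u,u).
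\]
By~\eqref{eq:eta}, it follows that
\[
\Big|\|\psi_h\|_*^2-h^{-1}\cE_{j^0}(u,u)\Big|\leq\frac Ch\iint_\cG V(q)^s\big(h+|\delta|^2\big)\,|u(q+\delta)-u(q)|^2\,j^0.
\]
Almost everywhere on $\cG$, we have $|u(q+\delta)-u(q)|^2\leq|\delta|^2\int_0^1|\nabla u(q+t\delta)|^2dt$. By Step~1, we also have $V(q)^sj^0\leq C\,(V^s\pi)(q+t\delta)\,g_h(\delta)$ on $\cG$, for all $t\in[0,1]$. Integrating first in $q$, the right-hand side is at most
\[
\frac Ch\left(\int\big(h+|\delta|^2\big)|\delta|^2g_h(\delta)\,d\delta\right)\int V^s|\nabla u|^2\,d\mu,
\]
which is $O(h)$ by~\eqref{eq:weighted}. Together with~\eqref{eq:psi_h}, this proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Pick a pair $\{i,j\}$ with exponent $a$, labelled so that $i\neq0$. Place all particles except $i$ at fixed distinct positions, and let $x_i$ approach $x_j$ along a fixed line. For small $r=r_{ij}$, all other distances exceed a constant $d_0>0$, and $|\nabla V|\asymp r^{-a-1}$. Let $w=20\sqrt{ht}$. Since $w/h\to+\infty$ uniformly in $t$, by continuity there is such a configuration $\widehat q$ with $|p(\widehat q)|=w$. It satisfies
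\[
r\asymp(h/t)^{1/(2a+2)},\qquad\frac wr\asymp(h^\gamma t)^{(a+2)/(2a+2)},\qquad V(\widehat q)\asymp r^{-a}\asymp t\,(h^\gamma t)^{-(a+2)/(2a+2)}.
\]
As $(a+2)/(2a+2)\geq1/2$, the bound on $V(\widehat q)$ follows. Moreover $w\leq20K^{-1/2}$ and $r/w\leq CK^{-1/2}$. The three quantities $w$, $r/w$ and $h/w$ can therefore be made as small as we wish, by taking $K$ large and then $h$ small.

Let $q\in B_{\widehat q}$, and suppose that $|\delta-p(q)|\leq w/10$. We use the convention $p_0=\delta_0=0$ for the fixed ion. Up to $O(h)$, the vector $p(q)$ comes from the interaction between $i$ and $j$ alone, so $|p_i(q)-p_j(q)|\geq w-Ch$. Hence
\[
|\delta_i-\delta_j|\geq\tfrac45w,\qquad\tfrac45w\leq|\delta|\leq2w.
\]
Since $r_{ij}(q)\leq2r$, the particles $i$ and $j$ are at distance at least $w/2$ in the configuration $q+\delta$, and all other distances are at least $d_0/2$. Using $h\asymp w\,r^{a+1}$, we get
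\[
|p(q+\delta)|\leq Ch\big(w^{-a-1}+1\big)\leq Cw\,(r/w)^{a+1}+Ch\leq\frac w{10}.
\]
Consequently $w/10\leq|\delta+p(q+\delta)|\leq3w<L/2$. This proves~\eqref{eq:trap} with $R=w/10=2\sqrt{ht}$, both for the Euclidean norm and for the distance of the torus.
\end{proof}

\end{document}
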